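# Stability Limits of MaxWeight Scheduling in Full-Duplex Integrated Access and Backhaul with Joint Uplink and Downlink Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floor-based Reduced-Overhead MaxWeight (FROM) schedules a full-duplex integrated access and backhaul (IAB) tree using local queue lengths. Its downlink throughput guarantee does not depend on the depth of the tree, and an extension to joint uplink and downlink traffic was left open. We show that no depth-independent extension exists. We then determine the dependence on depth for *ideal* networks, which have constant link rates, no self-interference, dedicated parent-facing panels, and first-in first-out downlinks. On ideal lines of depth $h$, the worst-case fraction of the stability region that FROM supports is $(2+o(1))\ln h/h$. On ideal trees it lies between $(1-o(1))\ln h/h$ and $(2+o(1))\ln h/h$, and it equals $1/2$ at depth one. The upper bounds come from a line with Poisson arrivals, many users, and widely spread link rates. They hold for all finite queue-eligibility thresholds and also for global queue-length MaxWeight. The lower bounds hold for every non-idling policy under i.i.d. arrivals with finite variance.

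## I. Introduction

An IAB network relays traffic between a donor and user equipment (UE) over several wireless hops. Back-pressure scheduling supports the whole interior of its stability region [2], but it needs per-flow queue information and, in general, coordination across the tree. This has motivated simpler policies that weight each link by its own queue length and pass decisions from the donor toward the leaves.

For half-duplex networks, Gopalam, Hanly, and Whiting [3] characterized the stability region of a class of local policies and proposed a local max-weight policy. For multi-panel full-duplex networks, Cho, Joo, and Roberts [1] introduced FROM. They proved that it stabilizes the interior of $\beta\Lambda_{\mathrm{ro}}$. Here $\beta$ is the smallest ratio between the minimum and maximum rates of a backhaul, and the reduced-overhead region $\Lambda_{\mathrm{ro}}$ contains half of the global region $\Lambda$. With constant channels and no self-interference, FROM is throughput optimal. These guarantees cover downlink traffic only. FROM is defined and simulated in [1] with traffic in both directions, and the analysis of that case is posed there as future work.

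Opposing flows have been known to cause growing oscillations since Kumar and Seidman [4] and Rybko and Stolyar [5]. Andrews and Zhang [6] found such behavior in a fluid model of MaxWeight. The closest result to ours is due to Bramson, D'Auria, and Walton [7], who proved that stochastic MaxWeight can be unstable in a subcritical multi-hop network. It leaves open whether a constant fraction of the region is safe on an IAB tree, where every route starts or ends at the root. Bramson's example of instability at arbitrarily low load [8] concerns first-in first-out (FIFO) stations and uses routes that revisit them.

On the positive side, a load of order $1/H$ suffices for stability when routes have at most $H$ hops. This was shown for aggregate FIFO scheduling in [9] and for greedy protocols in adversarial queueing in [10]. Neither result uses the geometry of a tree, and we show that this geometry is worth an additional logarithmic factor.

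We make three contributions, all for the ideal networks defined in Section II.

1. We construct a line of depth $h$ on which FROM and global queue-length MaxWeight are unstable at load at most $\rho$ whenever $\rho^2>(1-\rho)^{h+1}$. This network has $\beta=1$, so no positive function of $\beta$ is a valid guarantee for joint traffic.
2. We prove that every non-idling policy is stable below load $(1-o(1))\ln h/h$ on trees. This determines the order of the guarantee. At depth one our bounds meet at $1/2$.
3. On lines we improve the stability bound to $(2-o(1))\ln h/h$, which matches the construction including its leading constant.

Section II gives the model. Section III presents the construction, Section IV gives the stability bounds, and Section V concludes. The appendices contain the proofs.

## II. System Model

### A. Structure of IAB

We use the slotted model of [1]. The IAB nodes form a tree rooted at the donor $r$, and each UE is a child of one IAB. The *depth* is the largest number of backhaul hops from $r$ to an IAB. The network is a *line* if every IAB has at most one IAB child. Uplinks point toward $r$ and downlinks point away from it. Each panel can be active on at most one link per slot.

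**Definition 1.** A network is *ideal* if:

1. there is no self-interference;
2. each directed link $\ell$ has a constant rate of $R_\ell\in\mathbb N$ bits per slot, with no outages;
3. the parent-facing panel of each non-donor IAB is used only for its parent backhaul; and
4. each downlink sends its bits in the order in which they entered the donor.

Assign each link to the panel at its end nearer the donor, and let $\mathcal L_k$ be the set of links assigned to panel $k$. From now on, "panel" refers to one of these serving panels. In an ideal network, a schedule is feasible exactly when it activates at most one link of each $\mathcal L_k$.

### B. Queueing Model

Each flow runs from the donor to a UE or from a UE to the donor. The arrivals of flow $f$ are i.i.d. over slots, with mean $\lambda_f>0$ and finite variance. Let $E_f(t)$ count its arrivals before slot $t$, and let $\lambda_\ell$ be the total rate of the flows that use $\ell$.

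Let $Q_\ell(t)$ be the number of bits waiting at $\ell$ at the start of slot $t$, and put $X(t)=\sum_\ell Q_\ell(t)$. An active link forwards $\min\{Q_\ell(t),R_\ell\}$ bits, which become available at the next link in slot $t+1$. The network starts empty. It is *stable* if

$$
\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E[X(s)]<\infty .
$$

The *load* of a link is $\lambda_\ell/R_\ell$, and the load of the network is

$$
\max_k\sum_{\ell\in\mathcal L_k}\frac{\lambda_\ell}{R_\ell}.
$$

The stability region $\Lambda$ consists of the rate vectors of load at most one, so a load of at most $\alpha$ means $\boldsymbol\lambda\in\alpha\Lambda$. Independent time sharing at each panel provides the required mean service. Hence restricting a scheduler to local information does not reduce this region.

### C. Scheduling Policy

Given $K\ge\max_\ell R_\ell^2$, call panel $k$ *busy* in slot $t$ if $\max_{\ell\in\mathcal L_k}Q_\ell(t)R_\ell\ge K$.

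**Definition 2.** A policy is *non-idling* if, for some such $K$, every busy panel activates a link with $Q_\ell(t)\ge R_\ell$. It is a *MaxWeight policy* if, for some such $K$, every busy panel activates a link of largest weight $Q_\ell(t)R_\ell$.

Ties and the decisions of non-busy panels are arbitrary. Every MaxWeight policy is non-idling.

In an ideal network, FROM's floor rates equal the true rates, and its objective separates over panels. Each panel chooses an eligible link of largest weight. Eligibility requires $Q_\ell>0$, and $Q_\ell\ge R_\ell$ on a downlink backhaul [1, Sec. IV-A]. Thus FROM is a MaxWeight policy. It remains one under any other finite eligibility thresholds, since we may increase $K$. The global policy MAX of [1], which maximizes $\sum_\ell Q_\ell R_\ell s_\ell$ over feasible schedules $(s_\ell)$, is also a MaxWeight policy.

For $0<\rho<1$, we write

$$
\xi=\frac{\rho}{1-\rho},\qquad \kappa=\frac1{(1-\rho)^2}.
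$$

## III. Instability under Joint Traffic

### A. Construction

Fix $h\ge1$, $\rho\in(0,1)$, and an integer $M\ge2$. Put $R_i=M^{h-i}$ for $0\le i\le h$, and $N=M^{2h+2}$.

The ideal line $\mathcal N_M$ has IABs $0,\ldots,h$, with donor $0$. IAB $i$ has one serving panel, called panel $i$. Each IAB $i\ge1$ has one downlink UE, whose flow has rate $\rho R_i$. IAB $h$ also has $N$ uplink UEs, each with a flow of rate $\rho R_0/N$. The links are of three types, with the following link rates.

| Panel | Slow link | Gated links | Express link |
|---|---|---|---|
| $0$ | uplink $1\to0$, rate $R_0$ | downlink $0\to1$, rate $R_0$ | none |
| $1\le i<h$ | access downlink, rate $R_i$ | downlink $i\to i+1$, rate $R_i$ | uplink $i+1\to i$, rate $MR_0$ |
| $h$ | access downlink, rate $R_h$ | $N$ access uplinks, rate $MR_0$ | none |

On each panel the slow link has load $\rho$, and the other links have total load at most $3\rho/M$. On panel $i$,

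$$
\frac{\lambda_\ell R_\ell}{\rho R_i^2}\;
\begin{cases}
=1 & \text{for the slow link},\\
\le 2/M & \text{for each gated link},\\
\ge M & \text{for the express link}.
\end{cases}
\tag{1}
$$

Consequently, when queues are comparable in units of their arrival rates, MaxWeight ranks the express link first, the slow link second, and the gated links last. Lowering the priority of traffic by spreading it over many queues is an idea from [6], [7]. For $h=1$, the resulting oscillation is that of [4], [5]. The new part is the chain of intermediate panels, each of which amplifies the oscillation without raising the load.

### B. Growth of the Backlog

**Theorem 1.** *Let $h\ge1$ and $\rho\in(0,1)$ satisfy $\rho^2>(1-\rho)^{h+1}$. There is an ideal line of depth $h$, with independent Poisson arrivals and load at most $\rho$, on which every MaxWeight policy satisfies*

$$
\liminf_{t\to\infty}\frac1{t^2}\sum_{s<t}\mathbb E[X(s)]>0. \tag{2}
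$$

*In particular, FROM and MAX are unstable on this network.*

*Proof.* See Appendix A.

To see the mechanism, suppose that $G$ slots' worth of uplink traffic is waiting at panel $0$. Clearing it stops the downlink for about $\xi G$ slots. The accumulated downlink burst then moves down the line one panel at a time. It grows by a factor $1/(1-\rho)$ at each hop, because new traffic catches up with it. At panel $h$ it blocks the uplink UEs, and their backlog starts the next cycle. The gain per cycle is

$$
\Gamma=\xi^2(1-\rho)^{-(h-1)}=\rho^2(1-\rho)^{-(h+1)}.
$$

## IV. Stability Region of Non-Idling Policies

### A. Stability Bounds

The construction loses a factor $\xi$ when a downlink burst creates an uplink backlog. The proof of the next theorem shows that such a loss is unavoidable on a tree. An uplink bit and a downlink burst travel in opposite directions, so they meet only once. On a line, the same reasoning also applies with the directions exchanged.

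**Theorem 2.** *Consider an ideal network of depth at most $h$ and load less than $\rho\in(0,1)$. Every non-idling policy is stable if either of the following holds:*

1. $(1+\kappa\rho)^h<1+1/\rho$;
2. *the network is a line, $\rho\le1/4$, and* $6\xi^2e^{\kappa\rho h}\le1$.

*Proof.* See Appendix B.

### B. The Guarantee of FROM

Let $\alpha_h^{\mathrm{tree}}$ be the supremum of those $\alpha$ for which FROM is stable on every ideal network of depth at most $h$ and load less than $\alpha$. Define $\alpha_h^{\mathrm{line}}$ in the same way for lines.

**Corollary 1.** *We have $\alpha_1^{\mathrm{tree}}=\alpha_1^{\mathrm{line}}=1/2$. As $h\to\infty$,*

$$
(1-o(1))\frac{\ln h}{h}\le\alpha_h^{\mathrm{tree}}\le\alpha_h^{\mathrm{line}}=(2+o(1))\frac{\ln h}{h}.
$$

*The same statements hold for MAX.*

*Proof.* For $h=1$, Theorem 1 applies when $\rho>1/2$, and part 1 of Theorem 2 applies when $\rho<1/2$. Now let $\rho=c\ln h/h$ with $c>0$ fixed. Both $\Gamma$ and $6\xi^2e^{\kappa\rho h}$ equal $h^{c-2+o(1)}$, and $\rho(1+\kappa\rho)^h=h^{c-1+o(1)}$. For large $h$, Theorem 1 therefore applies if $c>2$. Part 2 of Theorem 2 applies if $c<2$, and part 1 applies if $c<1$. ∎

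Solving the conditions of Theorem 1 and part 1 of Theorem 2 gives the following bounds on both guarantees, rounded outward.

| Depth $h$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower bound | 1/2 | 0.368 | 0.303 | 0.232 | 0.157 |
| Upper bound | 1/2 | 0.431 | 0.382 | 0.318 | 0.233 |

With downlink traffic alone, FROM's guarantee on these networks is $1$ at every depth [1, Sec. IV-C].

**Remark 1.** The dedicated parent-facing panel is needed for a positive guarantee, because FROM activates an uplink backhaul however little data it holds. Take one relay with two panels, no self-interference, and all link rates equal to $R$. Let a UE on the second panel generate one uplink bit per slot. From slot $2$ onward, the donor activates the backhaul in every slot. A lightly loaded UE on the parent-facing panel is then never served, although the total airtime required is $O(1/R)$. An uplink eligibility threshold removes this simple example, but it does not affect Theorem 1.

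## V. Conclusion

FROM's downlink guarantee has no depth-independent counterpart for joint traffic. On ideal networks the guarantee is of order $\ln h/h$, with leading constant $2$ on lines. The same bounds hold for MAX, so exchanging more messages does not help while the weights remain $Q_\ell R_\ell$. Back-pressure [2], shadow queues [12], and proportional scheduling [13] are known alternatives to these weights.

Two questions remain. For general trees, our asymptotic bounds differ by a factor of two. Also, the construction uses many UEs, uplink-heavy traffic, and link rates that span a factor $M^{h+1}$ and can differ between the two directions. We do not know the guarantee when the ratio of link rates is bounded.

## Appendix A: Proof of Theorem 1

The condition $\Gamma>1$ is open, and $\mathcal N_M$ has load at most $\rho(1+3/M)$. After decreasing $\rho$ slightly, it suffices to prove (2) on $\mathcal N_M$ for all large $M$. Choose $\eta>0$ such that

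$$
(h+2)\xi\eta<\rho,\qquad (1-\eta)\Gamma>1+\eta,
$$

and put $T=(3\xi+1)(1-\rho)^{-h}$ and $L=T/\eta$. These constants do not depend on $M$.

The *lag* of link $\ell$ is the number of bits in the network that have yet to cross $\ell$, divided by $\lambda_\ell$. A slot is *$G$-primed* if the slow link of panel $0$ has lag $G$ and every downlink has lag at most $\eta G$.

**Lemma 1.** *For all sufficiently large $M$, the following holds on every sample path of every MaxWeight policy on $\mathcal N_M$. Suppose that slot $t_0\in[1,LG]$ is $G$-primed, where $G\ge M^2K$. Suppose also that, for some $G_0\in[0,G]$,*

$$
\left|E_f(t)/\lambda_f-t-J_f\right|\le G/M^2\qquad\text{for all } f \text{ and } 1\le t\le 2LG, \tag{3}
$$

*where $J_f=G_0$ for uplink flows and $J_f=0$ for downlink flows. Then some slot in $[t_0,t_0+TG]$ is $G'$-primed, with $(1+\eta)G\le G'\le TG$.*

We prove the lemma in Subsections A–C. Suppose that it fails along a sequence $M\to\infty$, and choose a violating sample path for each $M$.

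### A. Limiting Dynamics

Let $D_\ell(t)$ count the bits that cross $\ell$ before slot $t$, and let $J_\ell$ be the common value of $J_f$ for the flows on $\ell$. The *output clock* of $\ell$ is

$$
t\longmapsto\frac1G\left(\frac{D_\ell(t_0+\lfloor tG\rfloor)}{\lambda_\ell}-t_0-J_\ell\right),\qquad 0\le t\le T .
$$

Define the *input clock* in the same way from the bits that enter the queue of $\ell$. In Subsections A–C, $s$ and $t$ denote these scaled times.

The clocks are nondecreasing and, by (3), lie between $-L-1$ and $t+o(1)$. The difference of the two clocks of $\ell$ is the *scaled queue* $Q_\ell/(\lambda_\ell G)$, which is therefore uniformly bounded. The lag of $\ell$, divided by $G$, is $t$ minus the output clock, up to $o(1)$.

The bits that have crossed a downlink backhaul are those routed over it that entered before some slot, together with some that entered in that slot. By (3), the input clocks of the downlinks leaving IAB $i\ge1$ thus agree, up to $o(1)$, with the output clock of the downlink $i-1\to i$.

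By Helly's selection theorem, the clocks of the backhauls and the access downlinks converge pointwise along a subsequence. Replace each limit on $(0,T]$ by its left-continuous version.

The two limiting clocks of an express link coincide on $(0,T]$. Otherwise its scaled queue would stay above a positive constant on some interval. By (1), it would be served at full rate in every slot of that interval. Its output clock would then advance at speed $M/\rho$, contradicting boundedness.

We use the following notation for the limits.

- $a_i$ and $\chi_i$ are the input and output clocks of the slow link of panel $i$.
- For $1\le i\le h$, $\phi_i$ is the output clock of the downlink $i-1\to i$. Thus $a_i=\phi_i$.
- $\phi_{h+1}=a_0$. By the preceding paragraph, on $(0,T]$ this is the left-continuous limit of the average output clock of the $N$ access uplinks.
- $g_i=\phi_i$ for $1\le i<h$, and $g_0(t)=g_h(t)=t$.

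The gated traffic of panel $i$ therefore has input clock $g_i$ and output clock $\phi_{i+1}$. The limits have four properties, in which $s<t$.

**(P1)** All clocks are nondecreasing and at most $t$ at time $t$. Also $\chi_i\le a_i$, $\phi_{i+1}\le g_i$, and $\chi_i$ is $(1/\rho)$-Lipschitz.

**(P2)** If $a_i>\chi_i$ on an open interval, then $\phi_{i+1}$ is constant and $\chi_i$ has slope $1/\rho$ on that interval.

**(P3)** If $\chi_i(t)-\chi_i(s)<(t-s)/\rho$, then $\chi_i(t)\ge a_i(s)$ and $\phi_{i+1}(t)\ge g_i(s)$.

**(P4)** For $1\le i<h$, we have $\phi_{i+1}(t)\le\max\{\phi_{i+1}(s),\chi_i(t)\}$.

Property (P1) follows from the definitions. For the others, note that the non-slow links have total load $O(1/M)$ and bounded clocks. They therefore use only $O(G/M)$ busy slots. So $\chi_i$ has slope $1/\rho$ on any interval throughout which panel $i$ is busy for infinitely many $M$.

For (P2), each point of the interval lies in some $(s,t)$ with $a_i(s)>\chi_i(t)$, by the left-continuity of $a_i$ and the continuity of $\chi_i$. On $[s,t]$ the scaled slow queue stays above a positive constant. For large $M$ the panel is then busy, and (1) shows that no gated link is served.

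For (P3), the hypothesis remains true with $t$ replaced by a slightly smaller $t'$. Hence, for all large $M$, the panel has a non-busy slot in $[s,t']$. In that slot each of its scaled queues is at most $K/(\lambda_\ell R_\ell G)\le1/(\rho M)$. Both conclusions follow by monotonicity.

For (P4), consider the last slot between times $s$ and $t$ in which the gated link is served. If there is none, its output clock does not change. Otherwise the scaled slow queue is $O(1/M)$ in that slot, either by (1) or because the panel is not busy. The gated output clock at $t$ is at most the gated input clock in that slot. The latter equals the slow input clock, and hence the slow output clock, up to $o(1)$. The resulting inequality is preserved under limits and under passage to left-continuous versions.

### B. Start of a Cycle

Initially $\chi_0(0)=-1$, and all downlink clocks are at least $-\eta$. For $t>\xi\eta$,

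$$
\chi_h(t)-\chi_h(0)\le t+\eta<t/\rho,
$$

so (P3) gives $a_0(t)\ge0$. For $t<\rho$, we have $\chi_0(t)\le-1+t/\rho<0$. Thus (P2) applies to panel $0$ on $(\xi\eta,\rho)$. On this interval,

$$
\phi_1(t)=\gamma,\qquad \chi_0(t)=\tau_0+(t-\tau_0)/\rho \tag{4}
$$

for some constants $\gamma$ and $\tau_0$. Letting $t\downarrow\xi\eta$ gives $-\eta\le\gamma\le\xi\eta$. The bounds $-1\le\chi_0(\xi\eta)\le-1+\xi\eta/\rho$ give $\xi\le\tau_0\le2\xi$.

Before time $\rho$, the clocks $\phi_i$ and $\chi_i$ with $1\le i\le h$ lie in $[-\eta,\gamma]$, whose length is at most $\xi\eta/\rho$. Hence (P3) applies to these panels on every subinterval of $(0,\rho)$ longer than $\xi\eta$. Apply it to panels $1,\ldots,h$ in turn. With $\tau_{-1}=(h+2)\xi\eta<\rho$, we obtain

$$
\phi_i(\tau_{-1})=\chi_i(\tau_{-1})=\gamma,\qquad 1\le i\le h. \tag{5}
$$

### C. Propagation of the Burst

For $0\le i\le h$, put

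$$
\tau_i=\gamma+(\tau_0-\gamma)(1-\rho)^{-i},\qquad l_i(t)=\tau_i+(t-\tau_i)/\rho .
$$

Then $\tau_h<T$, and $l_i(\tau_{i-1})=\gamma$ for $i\ge1$. Let $\theta$ be the largest time in $[\tau_{-1},\tau_h]$ such that

$$
a_0(t)=\min\{t,\tau_{h-1}\}\qquad\text{on }(\tau_{-1},\theta].
$$

For $1\le j\le h$ and $\tau_{-1}\le t\le\tau_{h-1}$, we have

$$
\phi_j(t)=\gamma\ \Longrightarrow\ \theta\ge t. \tag{6}
$$

Indeed, (P1) and (5) then give $\chi_h=\gamma$ on $[\tau_{-1},t]$, and (P3) gives $a_0(s)=s$ on $(\tau_{-1},t]$.

We prove the following statements by induction on $i=0,\ldots,h$:

- **(I1)** $\theta\ge\tau_i$, and $\chi_i=a_i$ on $[\tau_i,\theta]$.
- **(I2)** If $i<h$, then $\phi_{i+1}(\tau_i)=\gamma$, and $\phi_{i+1}(t)\ge\min\{t,\theta\}$ for $t>\tau_i$.

At the start of step $i$, we know that

$$
\theta\ge\tau_{i-1},\qquad \chi_i(\tau_{i-1})=l_i(\tau_{i-1}),\qquad a_i(t)\ge\min\{t,\theta,\tau_i\}\ \text{ for } t>\tau_{i-1}.
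$$

For $i=0$ this follows from (4) and the definition of $\theta$. For $i\ge1$ it follows from (5) and the previous step.

*The gated traffic is blocked until $\tau_i$.* Let $\sigma$ solve $l_i(\sigma)=\min\{\theta,\tau_i\}$. Then $\sigma=\tau_i$ if $\theta\ge\tau_i$, and $\theta<\sigma<\tau_i$ otherwise. On $(\tau_{i-1},\sigma)$ we have $\chi_i\le l_i<a_i$. By (P2), $\chi_i=l_i$ and $\phi_{i+1}$ is constant on $(\tau_{i-1},\sigma]$. We identify this constant in three cases.

- If $i=0$, it is $\gamma$ by (4).
- If $1\le i<h$, then $\phi_{i+1}(\tau_{i-1})=\gamma$ by (5) and (P1). Property (P4), with $s=\tau_{i-1}$ and $t\downarrow s$, shows that the constant is $\gamma$.
- If $i=h$, it is $\tau_{h-1}$, because $a_0(\tau_{h-1})=\tau_{h-1}$ and $a_0(t)\le t$.

In each case $\theta\ge\sigma$, by (6) when $i<h$ and by the definition of $\theta$ when $i=h$. Therefore $\theta\ge\tau_i=\sigma$, and $\chi_i(\tau_i)=a_i(\tau_i)=\tau_i$.

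*The gated traffic is released at $\tau_i$.* On $[\tau_i,\theta]$, the function $a_i$ is $1$-Lipschitz. By (P2), $a_i-\chi_i$ decreases there whenever it is positive, so it remains zero. This proves (I1).

It follows that (P3) applies to every subinterval of $[\tau_i,\theta]$. It also applies to every interval $[\tau_i,t]$, since $\chi_i(t)\le t$. As $g_i(s)=s$ on $[\tau_i,\theta]$, we obtain (I2). This completes the induction.

Thus $\theta=\tau_h$. At time $\tau_h$ all downlink clocks equal $\tau_h$, while $\chi_0(\tau_h)=\tau_{h-1}$. The original pointwise limits have the same values, since they are at most $\tau_h$ and $\chi_0$ is continuous. In slot $t_0+\lfloor\tau_hG\rfloor$, all downlink lags are therefore $o(G)$, and the slow link of panel $0$ has lag $G'=(\tau_h-\tau_{h-1}+o(1))G$. Finally,

$$
T>\tau_h-\tau_{h-1}=\rho(\tau_0-\gamma)(1-\rho)^{-h}\ge(1-\eta)\Gamma>1+\eta .
$$

The conclusion of Lemma 1 thus holds for all large $M$ in the subsequence. This contradiction proves the lemma. ∎

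### D. Iteration

Fix a large $M$ and a MaxWeight policy. Choose $G_0\ge2M^2K$ so that $\lambda_fG_0$ is an integer for the uplink flows, which all have the same rate. Consider the event that:

- in slot $0$, each uplink flow receives $\lambda_fG_0$ bits and each downlink flow receives none; and
- for all $f$ and all $t\ge1$,
$$
\left|\frac{E_f(t)-E_f(1)}{\lambda_f}-(t-1)\right|\le\frac{t+G_0}{(4L+2)M^2}.
$$

The first condition has positive probability. The second is independent of it and, by the strong law of large numbers, has positive probability when $G_0$ is large.

On this event, slot $1$ is $G_0$-primed, and (3) holds for every $G\ge G_0$. Since $(L+T)G=L(1+\eta)G\le LG'$, Lemma 1 can be applied repeatedly. It gives $G_j$-primed slots $t_j\le LG_j$ with $(1+\eta)G_j\le G_{j+1}\le TG_j$.

At slot $t_j$ the network holds $\rho R_0G_j$ uplink bits, and at most $R_0$ of them leave per slot. Hence

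$$
\sum_{s\le(L+1)G_j}X(s)\ge\frac{\rho^2R_0G_j^2}{4}.
$$

For $t>(L+1)G_0$, take the largest $j$ with $(L+1)G_j<t$. Then $G_j\ge t/((L+1)T)$. So, on an event of positive probability, $\sum_{s<t}X(s)$ is at least a fixed positive multiple of $t^2$ for all such $t$. This proves (2). ∎

## Appendix B: Proof of Theorem 2

We bound backlogs by looking back to the start of a busy period, as in network calculus [11]. The logarithmic gain comes from applying this to combinations of uplink and downlink lags.

### A. Lags and Error Terms

For an IAB or UE $v$, let $\lambda_v^{\mathrm{DL}}$ and $\lambda_v^{\mathrm{UL}}$ be the total rates of the downlink and uplink flows whose paths contain $v$. Define the following lags.

- $d_v(t)$ is the number of downlink bits in the network that are routed to or through $v$ and have not reached it, divided by $\lambda_v^{\mathrm{DL}}$. Set $d_r=0$. If $v\ne r$ has no downlink traffic, give it the lag of its parent.
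- $u_v(t)$ is the number of uplink bits queued strictly below $v$, divided by $\lambda_v^{\mathrm{UL}}$. Define $\hat u_v(t)$ in the same way, including the bits queued at $v$. Both are zero if $v$ has no uplink traffic.

A UE has $u_v=0$. Every lag is $O(X(t))$, and

$$
X(t)=\lambda_r^{\mathrm{UL}}u_r(t)+\sum_{\text{UEs }v}\lambda_v^{\mathrm{DL}}d_v(t). \tag{7}
$$

Fix a horizon $t^*$ and a small $\varepsilon>0$. Put $e(t)=S+\varepsilon(t^*-t)$, where

$$
S=1+\max_f\max_{0\le s\le t^*}\Big(\big|E_f(t^*)-E_f(s)-\lambda_f(t^*-s)\big|-\varepsilon(t^*-s)\Big).
$$

Then

$$
|E_f(t)-E_f(s)-\lambda_f(t-s)|\le2e(s),\qquad 0\le s\le t\le t^*. \tag{8}
$$

Kingman's bound [14] states that a random walk from zero, with i.i.d. increments of mean $-\varepsilon$ and variance $V$, has expected supremum at most $V/(2\varepsilon)$. Applying it backward from $t^*$, to each flow and each sign, shows that $\mathbb E[S]$ is bounded uniformly in $t^*$.

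Fix $t\le t^*$. Every panel has a last non-busy slot at or before $t$, since the network starts empty. Let $s_*$ be the earliest of these slots, and put

$$
\mathcal E=e(s_*)+\varepsilon\max_{s_*\le s\le t}X(s).
$$

We write $A\lesssim B$ for $A\le B+C\mathcal E$. Throughout, constants may depend on the network, the arrival rates, $\rho$, $h$, and $K$. They do not depend on $\varepsilon$, $t$, $t^*$, or the sample path.

### B. Inequalities for One Panel

**Lemma 2.** *Consider a panel of IAB $n$, with downlink load $x$ and uplink load $y$. Let $s\le t$ be its last non-busy slot, let $b=t-s$, and let $U$ be the largest $u_c(s)$ among the children $c$ that it serves. If $\varepsilon$ is small enough, then for each such child,*

$$
d_n(s)\lesssim d_c(s),\qquad d_c(t)\lesssim d_n(s)+b,\qquad \hat u_c(t)\lesssim u_c(s)+b, \tag{9}
$$

$$
(1-x-y)\,b\lesssim x\,d_n(s)+yU, \tag{10}
$$

$$
b+\xi d_n(t)\lesssim\xi d_n(s)+\frac{yU}{(1-y)(1-\rho)}. \tag{11}
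$$

*If $c$ is the only IAB child served by the panel, then also*

$$
b+\xi u_c(t)\lesssim\xi u_c(s)+\kappa x\,d_n(s). \tag{12}
$$

*Proof.* For a downlink flow $f$ through $n$ and a slot $t'\in[s,t]$, let $H_f(t')$ count its bits that have not reached $n$. Let $p$ be the entry slot of the oldest such bit over all these flows, with $p=t'$ if there is none. The FIFO order and (8) give

$$
H_f(t')/\lambda_f=t'-p+O(e(p))
$$

for every such $f$. Since $e(p)=e(t')+\varepsilon(t'-p)$, for small $\varepsilon$ we get $t'-p=O(X(t')+e(t'))$, and hence $e(p)=O(\mathcal E)$. The lag $d_n$ is a weighted average of the ratios $H_f/\lambda_f$, so

$$
H_f(t')=\lambda_fd_n(t')+O(\mathcal E). \tag{13}
$$

Put

$$
\Delta=b+d_n(s)-d_n(t),\qquad \Delta_c=b+u_c(s)-u_c(t).
$$

Lags increase only through external arrivals, so (8) gives $0\lesssim\Delta$ and $0\lesssim\Delta_c$. At slot $s$, every queue of the panel is $O(1)$. Together with (8) and (13), these facts give (9).

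During slots $s,\ldots,t-1$, each downlink $\ell$ of the panel receives $\lambda_\ell\Delta+O(\mathcal E)$ bits. The uplink from $c$ receives $\lambda_c^{\mathrm{UL}}\Delta_c+O(\mathcal E)$ bits. At least $b-1$ of these slots are used at full rate. Writing $y_c$ for the load of the uplink from $c$, we obtain

$$
b\lesssim x\Delta+\sum_cy_c\Delta_c. \tag{14}
$$

The bounds $\Delta\le b+d_n(s)$ and $\Delta_c\le b+U$ give (10).

Using only the second of these bounds, together with $x\le\rho(1-y)$ and $0\lesssim\Delta$, gives

$$
b\lesssim\rho\Delta+\frac{yU}{1-y}.
$$

Substituting for $\Delta$ and dividing by $1-\rho$ proves (11).

For (12), every other child $c'$ is a UE, so $\Delta_{c'}=b$. Put $x'=x+y-y_c$. Then (14) gives $(1-x')b\lesssim x\,d_n(s)+y_c\Delta_c$. Since $y_c\le\rho(1-x')$ and $x'\le\rho$,

$$
b\lesssim\rho\Delta_c+\frac{x\,d_n(s)}{1-\rho}.
$$

Substituting for $\Delta_c$ proves (12). ∎

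We record two consequences. First, (9) and (10) give

$$
(1-x-y)\,d_c(t)\lesssim(1-y)\,d_n(s)+yU. \tag{15}
$$

Second, define $z_n=u_n+\xi d_n$ for each IAB $n$. If $n$ has uplink traffic, then $u_n$ is the average of its children's lags $\hat u_c$, with weights $\lambda_c^{\mathrm{UL}}/\lambda_n^{\mathrm{UL}}$. By (9) and (11),

$$
z_n(t)\lesssim\sum_c\frac{\lambda_c^{\mathrm{UL}}}{\lambda_n^{\mathrm{UL}}}\left[u_c(s)+\xi d_n(s)+\frac{yU}{(1-y)(1-\rho)}\right], \tag{16}
$$

where $s$, $y$, and $U$ belong to the panel serving $c$. If $n$ has no uplink traffic, then simply $z_n=\xi d_n$.

### C. A Stability Criterion

**Lemma 3.** *Let $\mathcal V$ be a finite set of nonnegative linear combinations of lags, with a constant $\bar F>0$ for each $F\in\mathcal V$. Put*

$$
m(t)=\max_{F\in\mathcal V}\frac{F(t)}{\bar F},\qquad m^*=\max_{s_*\le s\le t}m(s).
$$

*Suppose that $X\le Cm$. Suppose also that there is a constant $\vartheta<1$ such that $m(t)\lesssim\vartheta m^*$ for all $t\le t^*$ and all small $\varepsilon$. Then the network is stable.*

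*Proof.* Choose $t\le t^*$ to maximize $m(t)-\sqrt\varepsilon\,(t^*-t)$, and put $B=t-s_*$. Then

$$
m^*\le m(t)+\sqrt\varepsilon\,B,\qquad \mathcal E\le e(t)+\varepsilon B+C\varepsilon m^* .
$$

By (10), $B\le C(m^*+\mathcal E)$. For small $\varepsilon$, this gives $B\le C(m^*+e(t))$. Therefore

$$
m^*\le(\vartheta+C\sqrt\varepsilon)\,m^*+Ce(t).
$$

So $m(t)\le C'e(t)$ for all small $\varepsilon$, with $C'$ independent of $\varepsilon$. Fix $\varepsilon$ so that also $C'\varepsilon\le\sqrt\varepsilon$. By the choice of $t$,

$$
m(t^*)\le m(t)-\sqrt\varepsilon\,(t^*-t)\le C'S .
$$

Thus $\mathbb E[X(t^*)]$ is bounded uniformly in $t^*$. ∎

To apply Lemma 3, we replace each quantity $F$ on the right of our inequalities by its upper bound $\bar Fm^*$. It then suffices to check, for each $F\in\mathcal V$, that the resulting coefficient of $m^*$ in the bound on $F(t)$ is strictly less than $\bar F$. We omit the common factor $m^*$ and the $O(\mathcal E)$ terms below.

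### D. Proof of Part 1

Consider the recursion

$$
\nu_h=\xi,\qquad \nu_j=\frac{(1+\kappa\rho)\,\nu_{j+1}}{1-\xi\nu_{j+1}}\quad(0\le j<h).
$$

Its solution satisfies

$$
\frac1{\nu_j}=(1-\rho)\left[\frac{1+1/\rho}{(1+\kappa\rho)^{h-j}}-1\right].
$$

Under the hypothesis, all the $\nu_j$ and all the denominators are therefore positive. Note that $1+\rho\xi=(1-\rho)(1+\kappa\rho)$. By continuity, we can increase the $\nu_j$ slightly so that

$$
\nu_h>\xi,\qquad \nu_j>\frac{(1+\rho\xi)\,\nu_{j+1}}{1-\rho-\rho\nu_{j+1}}\quad(0\le j<h), \tag{17}
$$

with positive denominators. In particular, $\nu_j>\xi$ for $0\le j\le h$. Set $\nu_{h+1}=0$.

Let $\mathcal V$ consist of all the $d_v$ and all the $z_n$. Then $X\le Cm$ by (7). Put $\bar d_r=1$. For an IAB $n$ at depth $j$, and a child $c$ served by a panel with uplink load $y$, put

$$
\bar z_n=\nu_j\bar d_n,\qquad \bar d_c=\frac{(1-y)\,\bar d_n}{1-\rho-y\nu_{j+1}}\ge\bar d_n .
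$$

All children on one panel have the same $\bar d_c$, so $U\le\nu_{j+1}\bar d_c$.

*Bound on $d_c$.* The right side of (15) is at most $(1-\rho)\bar d_c$. Since $x+y<\rho$, the resulting bound on $d_c(t)$ is strictly less than $\bar d_c$.

*Bound on $z_n$.* If $j=h$, or if $n$ has no uplink traffic, the bound is $\xi\bar d_n<\bar z_n$. Otherwise, consider the first two terms of a bracket in (16). For an IAB child, their sum is bounded by $z_c(s)$, by (9). For a UE, it is bounded by $\xi\bar d_n$. In both cases it is at most $\nu_{j+1}\bar d_c$. Each bracket is thus at most

$$
\nu_{j+1}\bar d_c\left(1+\frac{y}{(1-y)(1-\rho)}\right)=\frac{(1+y\xi)\,\nu_{j+1}}{1-\rho-y\nu_{j+1}}\,\bar d_n<\bar z_n,
$$

by $y\le\rho$ and (17). Lemma 3 proves part 1.

### E. Proof of Part 2

The hypothesis persists when $h$ decreases, so we may number the IABs $0,\ldots,h$. Define $w_j=d_j+\xi u_j$. Let $\mathcal V$ consist of all the $w_j$, all the $z_j$, and the lags $d_v$ of the UEs. Again $X\le Cm$ by (7).

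For $j<h$, let $x_j$ and $y_j$ be the downlink and uplink loads of the panel that serves IAB $j+1$. Let $\mu_j$ be the fraction of $\lambda_j^{\mathrm{UL}}$ generated by the UEs of IAB $j$, with $\mu_j=1$ if $\lambda_j^{\mathrm{UL}}=0$. Then $(1-\mu_j)u_{j+1}\le u_j$. By (9) and (12),

$$
\begin{aligned}
w_{j+1}(t)&\lesssim(1+\kappa x_j)\,d_j(s)+\xi u_{j+1}(s)\\
&\le(1+\kappa x_j)\,w_j(s)+\xi\mu_jz_{j+1}(s).
\end{aligned}
\tag{18}
$$

Now set

$$
\nu_j=2\xi e^{\kappa\rho(h-j)},\qquad \bar w_0=1,\qquad \bar w_{j+1}=\frac{1+\kappa(\rho-y_j)}{1-\mu_j/3}\,\bar w_j,\qquad \bar z_j=\nu_j\bar w_j .
$$

The hypothesis gives $\xi\nu_j\le1/3$ for all $j$.

*Bound on $w_j$.* We have $w_0=\xi z_0\le\xi\nu_0<\bar w_0$. Since $x_j<\rho-y_j$, the right side of (18) is strictly less than

$$
(1-\mu_j/3)\,\bar w_{j+1}+(\mu_j/3)\,\bar w_{j+1}=\bar w_{j+1}.
$$

*Bound on $z_j$.* For $j=h$, the bound is $\xi\bar w_h<\bar z_h$. For $j<h$, only the panel serving IAB $j+1$ can have $U>0$. Hence (16) and (9) bound $z_j(t)$ by

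$$
(1+\kappa y_j-\mu_j)\,\bar z_{j+1}+\mu_j\xi\bar w_j. \tag{19}
$$

This bound also holds when IAB $j$ has no uplink traffic. Put $P=1+\kappa y_j$. Since $\rho\le1/4$, we have $P\le3/2$, and so

$$
\frac{P-\mu_j}{1-\mu_j/3}=P-\frac{\mu_j(1-P/3)}{1-\mu_j/3}\le P-\frac{\mu_j}{2}.
$$

Therefore (19), divided by $\bar w_j$, is at most

$$
(1+\kappa y_j)\big(1+\kappa(\rho-y_j)\big)\nu_{j+1}-\mu_j\left(\frac{\nu_{j+1}}{2}-\xi\right)<e^{\kappa\rho}\nu_{j+1}=\nu_j,
$$

where we used $\nu_{j+1}\ge2\xi$.

*Bound on the UE lags.* These lags do not occur on the right side of any bound above. By (15), each is bounded by a fixed combination of the $\bar w_j$ and $\bar z_j$. Choose $\bar d_v$ larger than that combination.

Lemma 3 now proves part 2. ∎
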